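\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Rp}{\mathbb{R}^{\Ac}_{+}}
\newcommand{\PoSat}{\mathsf{PoSat}}
\newcommand{\PoM}{\mathsf{PoM}}
\newcommand{\Osym}{\Omega_{\mathrm{sym}}(n)}
\newcommand{\Osep}{\Omega_{\mathrm{sep}}(n)}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the Prices of Misperception and Satisficing across Demand Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

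\begin{document}
\maketitle

\begin{abstract}
A driver may miss the shortest path by misperceiving travel times or by settling for a path that is good enough. When limited to a factor $1+\kappa$, either behavior can raise the total travel time above its perfectly rational value by a fraction of order $\sqrt{\kappa}$ at a given demand. We show that the two behaviors separate when all demands are scaled by a varying common level. Let the travel times be polynomials of degree at most $n$ with nonnegative coefficients, either separable or monotone with a symmetric Jacobian. If the perception errors do not depend on the demand level, then, however they differ among drivers, the ratio of the worst equilibrium travel time to the perfectly rational one averages at most $(1+\kappa)^{n+1}$ between zero and any peak demand. This constant is best possible, and symmetry cannot be dropped. For satisficing drivers in the same class of networks, we determine exactly the worst ratio that can be sustained over arbitrarily wide ranges of demand. It is $1+n\sqrt{\kappa/(2n+2)}+O_n(\kappa)$, it is approached by drivers with a fixed search order, and for $\kappa>0$ it equals $(1+\kappa)^{n+1}$ if and only if $(1+\kappa)^{n+1}\ge \mathrm{e}$.
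\\[1em]
\noindent\textbf{Keywords:} bounded rationality; satisficing; perception error; user equilibrium; varying demand
\end{abstract}

\section{Introduction}

The theory of bounded rationality \citep{simon1955} offers two explanations for a driver who does not take the shortest path. The driver may \emph{satisfice}, accepting any path whose travel time is within a factor $1+\kappa$ of the minimum. Or the driver may \emph{misperceive}, optimizing travel times that are wrong by a factor of up to $1+\kappa$. The first explanation entered traffic assignment with \citet{mahmassani1987}. The second was developed by \citet{sun2018}, for networks without congestion, as a model that can represent both.

\citet{takalloo2020price} studied the two models in congested networks. Their \emph{price of satisficing} is the ratio of the worst total travel time in a satisficing equilibrium to the total travel time in the perfectly rational user equilibrium (PRUE). They asked whether $(1+\kappa)^{n+1}$ is the tight bound for polynomial travel times of degree $n$. For separable travel times and large $\kappa$, this follows from \citet{christodoulou2011}. For small $\kappa$, they obtained the bound under an additional condition on the equilibria, and also for monomials of one degree when all drivers share the same perception errors. In their computations, perception errors stand in for satisficing.

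In general the answer is negative. \citet{cheng2026} found the exact worst case for congestion games with separable polynomial costs, which is $1+\sqrt{n\kappa}+O_n(\kappa)$, and showed that the order $\sqrt\kappa$ occurs in Braess networks. Passing to perception errors does not help, because errors that depend on the path generate every satisficing equilibrium \citep{kleer2017}. At one demand level, therefore, the two explanations have the same worst case.

A road network, however, serves the same population of drivers at many demand levels. A loss that appears only at one specially chosen level means something different to a planner from a loss that persists. This leads us to hold the behavior fixed and let the demand vary. We scale all demands by a common level, and we assume polynomial travel times of degree at most $n$ with nonnegative coefficients that are separable or, more generally, monotone with a symmetric Jacobian.

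The main contribution of this paper is an exact answer for each behavior. For misperception, the bound proposed by Takalloo and Kwon is true on average. Whatever the errors are, as long as they do not depend on the demand level, the ratio averages at most $(1+\kappa)^{n+1}$ between zero and any peak demand (Theorem~\ref{thm:main}). This holds for every $\kappa$ and for the worst equilibrium at each level, and the constant is tight. For satisficing, the square root survives. We give a formula for the worst ratio that can be sustained over arbitrarily wide ranges of demand, and we approach it with drivers who always examine their paths in the same order (Theorem~\ref{thm:sat}). It exceeds $(1+\kappa)^{n+1}$ precisely when $1<(1+\kappa)^{n+1}<\mathrm{e}$. Thus fixed perception errors must be of order $\sqrt{\kappa}$ to match the lasting damage that a small threshold $\kappa$ can cause.

The obstacle in the first result is that drivers with different errors play a game that in general has no potential function and may have many equilibria. We move the errors from the travel times to the arc flows. This produces one convex program that bounds all of these equilibria, and its optimal value can be compared with that of the ordinary assignment problem across demand levels.

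Related ratios at a single demand level include the price of risk aversion \citep{nikolova2015,lianeas2016} and the deviation ratio \citep{kleer2016}, whose bounds for general travel times grow with the network. \citet{massicot2024} bound the excess time linearly in an additive threshold, with a constant that depends on the instance. \citet{meir2014} and \citet{sekar2017} compare the equilibria of heterogeneous biased drivers with the system optimum, and \citet{wang2013} study the price of anarchy under random demand. Our proofs build on the sensitivity analysis of \citet{englert2010} and \citet{takalloo2020sens}, on the value function studied by \citet{cominetti2019}, and on the idea of \citet{takalloo2020price} to compare a satisficing flow with a PRUE at a different demand.

Section~\ref{sec:notation} gives the definitions, and Section~\ref{sec:uepe} sets up the perception model. Sections~\ref{sec:pom} and~\ref{sec:sat} bound the prices of misperception and satisficing, respectively. Section~\ref{sec:numerical} evaluates the bounds for quartic travel times, and Section~\ref{sec:conclusion} discusses their limitations.

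\section{Notation and Definitions}\label{sec:notation}

Throughout, $n\ge1$ is an integer, $\kappa>0$, and
\[
K=1+\kappa .
\]
Inequalities between vectors are componentwise. Constants in $O_n(\cdot)$ and $\Theta_n(\cdot)$ depend only on $n$.

\subsection{Traffic Flows and Demand Levels}

Let $G=(\Nc,\Ac)$ be a finite directed graph with a set $\Wc$ of origin--destination (OD) pairs. Pair $w$ has a base demand $Q_w>0$ and a nonempty set $\Pc_w$ of simple paths. At \emph{demand level} $D>0$, a path flow $\vec f\ge\vec 0$ is feasible if $\sum_{p\in\Pc_w}f_p=DQ_w$ for each $w$. Its arc flow is $v_a=\sum_{p\ni a}f_p$. If $\vec V$ is the set of feasible arc flows at level one, then $D\vec V$ is the set at level $D$.

\subsection{Travel Time Functions}

Arc $a$ has travel time $t_a(\vec v)$. We write $c_p=\sum_{a\in p}t_a(\vec v)$ for the time on path $p$ and $\mu_w=\min_{p\in\Pc_w}c_p$. The total system travel time is $Z(\vec v)=\vec t(\vec v)^\top\vec v$.

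An instance $(G,\vec Q,\vec t)$ belongs to $\Osym$ if each $t_a$ is a polynomial in $\vec v$ of degree at most $n$ with nonnegative coefficients, the Jacobian of $\vec t$ is symmetric, and $\vec t$ is monotone on $\Rp$, that is, $[\vec t(\vec v)-\vec t(\vec v')]^\top(\vec v-\vec v')\ge0$ for all $\vec v,\vec v'\in\Rp$. We exclude the trivial instances in which a feasible flow has zero total time. The subclass $\Osep$ consists of the instances with separable functions $t_a(v_a)$, for which symmetry and monotonicity are automatic.

In $\Osym$ we have $\vec t=\nabla\Phi$, where the potential $\Phi(\vec v)=\int_0^1\vec t(s\vec v)^\top\vec v\dd s$ is convex on $\Rp$. Let $\Phi_m$ be its homogeneous part of degree $m+1$. Then, on $\Rp$,
\begin{equation}\label{eq:parts}
\Phi=\sum_{m=0}^n\Phi_m,\qquad Z=\sum_{m=0}^n(m+1)\Phi_m,\qquad \Phi_m\ge0 .
\end{equation}
Since the coefficients are nonnegative, $\vec t$ and $\Phi$ are nondecreasing in every coordinate.

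\subsection{Perfectly Rational User Equilibrium}

A feasible flow is a PRUE if $f_p>0$ implies $c_p=\mu_w$ for all $w$ and $p\in\Pc_w$. The PRUE arc flows at level $D$ are the minimizers of $\Phi$ over $D\vec V$ \citep{beckmann1956}. The next lemma is a version of Proposition~3.1 of \citet{cominetti2019}. We include a proof because we need it for sets other than $\vec V$.

\begin{lemma}\label{lem:value}
Let $\Phi$ be convex and continuously differentiable on $\Rp$, with gradient $\vec t$, and let $\vec S\subset\Rp$ be nonempty, compact and convex. Then $U_{\vec S}(D)=\min_{\vec z\in D\vec S}\Phi(\vec z)$ is convex and continuously differentiable for $D>0$, and $DU_{\vec S}'(D)=\vec t(\vec z)^\top\vec z$ for every minimizer $\vec z$.
\end{lemma}
\begin{proof}
Let $\mu=\vec t(\vec z)^\top\vec z/D$. Optimality gives $\vec t(\vec z)^\top\vec s\ge\mu$ for all $\vec s\in\vec S$. Hence, for every $D'>0$,
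\[
\Phi(D'\vec s)\ge\Phi(\vec z)+\vec t(\vec z)^\top(D'\vec s-\vec z)\ge U_{\vec S}(D)+(D'-D)\mu .
\]
So $U_{\vec S}$ has a supporting line at every point and is convex. In addition, $U_{\vec S}(D')\le\Phi(D'\vec z/D)=U_{\vec S}(D)+(D'-D)\mu+o(|D'-D|)$, so $U'_{\vec S}(D)=\mu$. A differentiable convex function has a continuous derivative.
\end{proof}

We write $U=U_{\vec V}$. Every PRUE at level $D$ has the total time
\[
C^0(D)=DU'(D)>0 .
\]

\subsection{Satisficing User Equilibrium}

\begin{definition}[Multiplicative Satisficing]
A feasible flow is a \emph{$\kappa$-MSatUE} if $f_p>0$ implies $c_p\le K\mu_w$ for all $w$ and $p\in\Pc_w$. Suppose that each $\Pc_w$ is ordered. A $\kappa$-MSatUE \emph{follows the search order} if $c_{p'}\ge K\mu_w$ whenever $p'$ precedes a used path of $\Pc_w$.
\end{definition}

The second part describes drivers who go down a list and stop at the first acceptable path, where a path exactly at the threshold may be accepted or rejected. This sequential rule goes back to \citet{simon1955}; see \citet{zhao2016} for a route-choice model of this kind.

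\subsection{Price of Satisficing and Sustained Prices}

For a given instance, the price of satisficing at level $D$ is
\[
\PoSat_\kappa(D)=\max\{Z(\vec v):\vec v\text{ is the arc flow of a $\kappa$-MSatUE at level }D\}\,/\,C^0(D).
\]

\begin{definition}[Sustained Price]
The \emph{sustained price of satisficing} over a class $\Omega$ of instances is
\[
\lim_{R\to\infty}\ \sup_{(G,\vec Q,\vec t)\in\Omega}\ \inf_{1\le D\le R}\PoSat_\kappa(D).
\]
\end{definition}

The limit exists because the supremum is nonincreasing in $R$. The instance may depend on $R$, but it must be bad at every level in the range. Since $\vec Q$ can be rescaled, only the ratio of the endpoints of the range matters.

\section{User Equilibrium with Fixed Perception Errors}\label{sec:uepe}

\begin{definition}[Perception Profile]
A \emph{perception profile} $\vec\lambda$ divides the base demand of each OD pair among finitely many classes. Class $i$ has a base demand $Q^i$ and, for each of its paths $p$ and each arc $a\in p$, a factor $\lambda^i_{pa}\in[1/K,1]$. It perceives the time on $p$ as $\sum_{a\in p}\lambda^i_{pa}t_a(\vec v)$. Class flows $f^i_p\ge0$ are feasible at level $D$ if $\sum_pf^i_p=DQ^i$. They form a \emph{user equilibrium with perception errors} (UE-PE) if each class uses only paths of least perceived time.
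\end{definition}

A profile does not depend on $D$. The two models of \citet{takalloo2020price} are special cases: \emph{common} errors $\lambda^i_{pa}=\lambda_a$, and \emph{OD-specific} errors $\lambda^i_{pa}=\lambda^w_a$. Overestimation is also covered, since rescaling all factors of a class does not affect its choices.

A UE-PE exists at every level, as the solution of a continuous variational inequality on a compact convex set. We define the \emph{price of misperception} by
\[
\PoM_{\vec\lambda}(D)=\max\{Z(\vec v):\vec v\text{ is the arc flow of a UE-PE at level }D\}\,/\,C^0(D).
\]
The equilibrium correspondence has a closed graph and is locally bounded, so $\PoM_{\vec\lambda}$ is upper semicontinuous and hence measurable. Its sustained price is defined as before, with the supremum taken over instances and profiles.

The following lemma combines Lemma~1 of \citet{takalloo2020price} with Proposition~2 of \citet{kleer2017}.

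\begin{lemma}\label{lem:same}
For each fixed $D$, we have $\max_{\vec\lambda}\PoM_{\vec\lambda}(D)=\PoSat_\kappa(D)$.
\end{lemma}
\begin{proof}
Each perceived path time lies in $[c_p/K,c_p]$, so every UE-PE is a $\kappa$-MSatUE. Conversely, given a $\kappa$-MSatUE, take one class per OD pair. Set $\lambda^w_{pa}=\mu_w/c_p$ on used paths with $c_p>0$, and set all other factors to one. The given flow is then a UE-PE.
\end{proof}

The maximizing profile in Lemma~\ref{lem:same} changes with $D$. To exploit a fixed profile, we associate with any class flows the \emph{discounted arc flow}
\[
u_a=\sum_i\sum_{p\ni a}\lambda^i_{pa}f^i_p,\qquad\text{which satisfies}\qquad \vec u\le\vec v\le K\vec u .
\]
Let $\vec S_{\vec\lambda}$ be the polytope of feasible discounted arc flows at level one, and write $U_{\vec\lambda}=U_{\vec S_{\vec\lambda}}$.

\begin{lemma}\label{lem:discount}
For every instance in $\Osym$, every profile and every $D>0$:
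\begin{enumerate}
\item[(a)] a UE-PE with arc flow $\vec v$ and discounted arc flow $\vec u$ satisfies $\vec t(\vec v)^\top\vec u\le\vec t(\vec v)^\top\vec z$ for all $\vec z\in D\vec S_{\vec\lambda}$;
\item[(b)] $0\le U(D)-U_{\vec\lambda}(D)\le(1-1/K)\,DU'(D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
With arc times frozen at $\vec t(\vec v)$, class flows with discounted arc flow $\vec z$ have total perceived time $\vec t(\vec v)^\top\vec z$. A UE-PE minimizes this total, which is (a).

Any feasible class flows satisfy $\Phi(\vec v/K)\le\Phi(\vec u)\le\Phi(\vec v)$, and every $\vec v\in D\vec V$ arises from such flows. Minimizing gives $U(D/K)\le U_{\vec\lambda}(D)\le U(D)$. Convexity of $U$ now yields (b).
\end{proof}

\section{Bounding the Price of Misperception}\label{sec:pom}

\subsection{Lessons from a Narrow Range of Demand}

Some variation in demand is necessary for a bound that is linear in $\kappa$, even with common errors and only three arcs.

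\begin{example}\label{ex:triangle}
Let $\kappa,\sigma\in(0,1]$, and put
\[
\delta=\min\{\sqrt\kappa,\kappa/\sigma\},\qquad X=(1+\delta)(1+\sigma),\qquad L=(X^n-1)/\kappa-1 .
\]
Then $L\ge0$, since $X^n-1\ge\delta+\sigma\ge\sqrt\kappa\ge\kappa$. The arcs $(1,2)$, $(2,3)$ and $(1,3)$ have travel times $v^n$, $L$ and $L+1$, respectively. Local traffic from 1 to 2 has base demand $1$, and through traffic from 1 to 3 has base demand $\delta$. All drivers apply the factor $1/K$ to the first two arcs and the factor $1$ to the third.

Let $1\le D\le1+\sigma$. Sending the through traffic on $(1,3)$ is a PRUE, so $C^0(D)=D^{n+1}+\delta D(L+1)$. Sending it through node 2 is a UE-PE, because its perceived time is at most $(X^n+L)/K=L+1$. This raises the total time by $((1+\delta)^{n+1}-1)D^{n+1}-\delta D\ge n\delta D^{n+1}$.

Since $X\le4$ and $X-1\le\frac32(\delta+\sigma)$, convexity gives $X^n-1\le\frac12(4^n-1)(\delta+\sigma)$. Together with $\delta(\delta+\sigma)\le2\kappa$, this gives $\delta(L+1)\le4^n-1$ and $C^0(D)\le4^nD^{n+1}$. Therefore
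\[
\PoM_{\vec\lambda}(D)\ge1+n4^{-n}\min\{\sqrt\kappa,\kappa/\sigma\}\qquad\text{for all }D\in[1,1+\sigma].
\]
\end{example}

\subsection{Comparison with the Discounted Program}

The next lemma compares a UE-PE with a minimizer of $\Phi$ over the discounted flows. When $\vec v=K\vec u$ and $\vec z$ are PRUE flows at levels $KD$ and $D$, it reduces to the demand-scaling bound of \citet{englert2010} and \citet{takalloo2020sens}. We borrow their device of adding potential inequalities with suitable multipliers. The new point is that the ratio $v_a/u_a$ may differ from arc to arc.

\begin{lemma}\label{lem:key}
Consider an instance in $\Osym$. Suppose that $\vec u,\vec v,\vec z\in\Rp$ satisfy
\[
\vec u\le\vec v\le K\vec u,\qquad \vec t(\vec v)^\top\vec u\le\vec t(\vec v)^\top\vec z,\qquad \Phi(\vec z)\le\Phi(\vec u).
\]
Then $Z(\vec v)\le K^{n+1}Z(\vec z)$.
\end{lemma}
\begin{proof}
Let $\vec y=\vec v/K$, so that $\vec y\le\vec u\le\vec v$, and let $\Delta=\vec t(\vec v)^\top(\vec z-\vec y)$. Then $\Delta\ge\vec t(\vec v)^\top(\vec u-\vec y)\ge0$. Convexity of $\Phi$ at $\vec u$, together with $\vec t(\vec u)\le\vec t(\vec v)$, gives
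\begin{equation}\label{eq:A}
\Phi(\vec z)-\Phi(\vec y)\le\Phi(\vec u)-\Phi(\vec y)\le\vec t(\vec u)^\top(\vec u-\vec y)\le\vec t(\vec v)^\top(\vec u-\vec y)\le\Delta .
\end{equation}
Convexity at $\vec v=K\vec y$ gives
\begin{equation}\label{eq:B}
\Phi(K\vec z)-\Phi(K\vec y)\ge K\Delta .
\end{equation}
Set $\beta=n/(1-K^{-n})$ and
\[
H(\vec x)=\frac{1+\beta}{K}\,\Phi(K\vec x)-\beta\,\Phi(\vec x)=\sum_{m=0}^n\big((1+\beta)K^m-\beta\big)\Phi_m(\vec x).
\]
By \eqref{eq:A} and \eqref{eq:B}, $H(\vec z)-H(\vec y)\ge(1+\beta)\Delta-\beta\Delta\ge0$. We claim that
\begin{equation}\label{eq:coef}
(m+1)K^m\le(1+\beta)K^m-\beta\le(m+1)K^n\qquad\text{for }0\le m\le n .
\end{equation}
The left inequality says that $\beta(1-K^{-m})-m\ge0$. This function of $m$ is concave and vanishes at $m=0$ and $m=n$. For the right inequality, the function $(1+\beta)K^m-\beta-(m+1)K^n$ is convex in $m$, negative at $m=0$, and zero at $m=n$. This proves \eqref{eq:coef}. Using \eqref{eq:parts}, we conclude that
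\[
\frac{Z(\vec v)}{K}=\sum_{m=0}^n(m+1)K^m\Phi_m(\vec y)\le H(\vec y)\le H(\vec z)\le K^nZ(\vec z).\qedhere
\]
\end{proof}

The derivatives of $U$ and $U_{\vec\lambda}$ need not be within relative distance $O(\kappa)$ at a given level. Their ratio is controlled after integration.

\begin{lemma}\label{lem:integrate}
Let $U$ and $\widetilde U$ be continuously differentiable on $(0,\infty)$, with $U'$ positive and nondecreasing and $\widetilde U'\ge0$. Suppose that $0\le U(D)-\widetilde U(D)\le(1-1/K)DU'(D)$ for all $D$. Then, for $0\le D_0<D_1$,
\[
\int_{D_0}^{D_1}\frac{\widetilde U'(D)}{U'(D)}\dd D\le D_1-\frac{D_0}{K}.
\]
\end{lemma}
\begin{proof}
Let $g=U-\widetilde U$, and first let $D_0>0$. Since $g\ge0$ and $-1/U'$ is nondecreasing, Stieltjes integration by parts gives
\[
\int_{D_0}^{D_1}\frac{g'}{U'}\dd D=\frac{g(D_1)}{U'(D_1)}-\frac{g(D_0)}{U'(D_0)}+\int_{D_0}^{D_1}g\dd\Big(-\frac1{U'}\Big)\ge-\Big(1-\frac1K\Big)D_0 .
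\]
The claim follows from $\widetilde U'/U'=1-g'/U'$. The case $D_0=0$ follows by monotone convergence.
\end{proof}

\subsection{Cases with Symmetric Travel Time Functions}

\begin{theorem}\label{thm:main}
For every instance in $\Osym$, every perception profile $\vec\lambda$, and all $0\le D_0<D_1$,
\begin{equation}\label{eq:main}
\frac1{D_1-D_0}\int_{D_0}^{D_1}\PoM_{\vec\lambda}(D)\dd D\le(1+\kappa)^{n+1}+\kappa(1+\kappa)^n\frac{D_0}{D_1-D_0}.
\end{equation}
In particular, the average over $(0,D_1]$ is at most $(1+\kappa)^{n+1}$. This constant cannot be lowered, even in $\Osep$ with OD-specific errors. The sustained price of misperception equals $(1+\kappa)^{n+1}$ over both $\Osym$ and $\Osep$.
\end{theorem}
\begin{proof}
Take any UE-PE at level $D$, with arc flow $\vec v$ and discounted arc flow $\vec u$. Let $\vec z$ minimize $\Phi$ over $D\vec S_{\vec\lambda}$. By Lemma~\ref{lem:discount}(a), these three vectors satisfy the hypotheses of Lemma~\ref{lem:key}. By Lemma~\ref{lem:value}, $Z(\vec z)=DU_{\vec\lambda}'(D)$. Hence
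\begin{equation}\label{eq:pointwise}
\PoM_{\vec\lambda}(D)\le K^{n+1}\,\frac{U_{\vec\lambda}'(D)}{U'(D)} .
\end{equation}
By Lemmas~\ref{lem:discount}(b) and~\ref{lem:integrate}, the integral of the right-hand side is at most $K^{n+1}(D_1-D_0/K)$. This is \eqref{eq:main}. Taking $[D_0,D_1]=[1,R]$ and letting $R\to\infty$ bounds the sustained price by $K^{n+1}$.

For tightness we use a directed, separable version of the circular network of \citet{christodoulou2011}, with errors chosen as in \citet{takalloo2020price}. Take positive integers $l\le k\le Kl$ and a directed ring on $N=k+l+2$ nodes, numbered modulo $N$, with travel time $v^n$ on each arc. For each node $j$, add an OD pair with unit base demand. Its origin is a new node with zero-time arcs to $j$ and $j+k+1$. Its destination is a new node with zero-time arcs from $j+k$ and $j-1$. The pair has four paths, which contain $k$, $l$, $N-1$ and $N-1$ ring arcs. The first two are disjoint, and each of the last two contains the ring arcs of both. Let the pair apply the factor $l/k$ to the ring arcs of its first path and the factor $1$ elsewhere.

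If all pairs take their second path, each ring arc carries $lD$, and the flow is a PRUE. If all take their first path, each ring arc carries $kD$. The perceived times are then proportional to $l$, $l$, $2l+1$ and $2l+1$, so the flow is a UE-PE. Thus $\PoM_{\vec\lambda}(D)\ge(k/l)^{n+1}$ for every $D$, and $k/l$ can be arbitrarily close to $K$.
\end{proof}

Inequality \eqref{eq:pointwise} is also a network-specific bound. For a given profile and level, one convex program bounds the total time of every UE-PE.

\begin{corollary}\label{cor:random}
Let the demand level $D$ be random, and let the profile be fixed before $D$ is drawn.
\begin{enumerate}
\item[(a)] In $\Osym$, if $D$ has a nonincreasing density on $(0,\infty)$, then $\mathbb E\,\PoM_{\vec\lambda}(D)\le K^{n+1}$. If $D$ has a unimodal density with mode $D^*$ and maximum $\varphi^*$, then $\mathbb E\,\PoM_{\vec\lambda}(D)\le K^{n+1}+\kappa K^nD^*\varphi^*$.
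\item[(b)] Let $\kappa,\sigma\in(0,1]$, and let $D$ be uniform on $[1,1+\sigma]$. The supremum of $\mathbb E\,\PoM_{\vec\lambda}(D)$ over $\Osep$ and all profiles is $1+\Theta_n(\min\{\sqrt\kappa,\kappa/\sigma\})$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Write the density as $\varphi(D)=\int_0^\infty\mathbf 1\{\varphi(D)>\ell\}\dd\ell$. Each nonempty set $I_\ell=\{\varphi>\ell\}$ with $\ell>0$ is a bounded interval. Its left endpoint $D_\ell$ is $0$ in the first case and at most $D^*$ in the second. By \eqref{eq:main}, the integral of $\PoM_{\vec\lambda}$ over $I_\ell$ is at most $K^{n+1}|I_\ell|+\kappa K^nD_\ell$. Integrate over $\ell$.

(b) Example~\ref{ex:triangle} gives the lower bound, and \eqref{eq:main} gives the upper bound $1+O_n(\kappa/\sigma)$. Theorem~4.2 of \citet{cheng2026} gives $\PoSat_\kappa(D)\le1+\sqrt{n\kappa}+O_n(\kappa)$ in $\Osep$. With Lemma~\ref{lem:same}, this yields the upper bound $1+O_n(\sqrt\kappa)$.
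\end{proof}

\subsection{Cases with Common Perception Errors}

In separable networks, the factor $K^n$ in Theorem~\ref{thm:main} disappears when all drivers perceive each arc in the same way. The polynomial assumption is then unnecessary, and the errors may depend on the arc flow.

\begin{theorem}\label{thm:common}
Let the travel times be separable, continuous, nonnegative and nondecreasing, with $C^0(D)>0$ for all $D>0$. Suppose that all drivers perceive $t_a$ as a continuous nondecreasing function $\tilde t_a$ with $t_a/K\le\tilde t_a\le t_a$. Then the price of misperception averages at most $K+\kappa D_0/(D_1-D_0)$ over $(D_0,D_1]$, and its sustained price is exactly $1+\kappa$.
\end{theorem}
\begin{proof}
Let $\widetilde U$ be the value function of the potential $\sum_a\int_0^{v_a}\tilde t_a$. Then $U/K\le\widetilde U\le U$. Also $U(D)\le DU'(D)$, because $\int_0^{v_a}t_a\le v_at_a(v_a)$. So Lemma~\ref{lem:integrate} applies. By Lemma~\ref{lem:value}, each equilibrium for $\tilde{\vec t}$ satisfies $Z(\vec v)\le K\tilde{\vec t}(\vec v)^\top\vec v=KD\widetilde U'(D)$. This proves the upper bounds. Two parallel arcs with constant times $1$ and $K$, both perceived as $1$, give the ratio $K$ at every level.
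\end{proof}

Theorem~\ref{thm:common} covers the mean--variance model of \citet{nikolova2015} when the risk premium of each arc is at most $\kappa$ times its mean and the risk-adjusted times are continuous and nondecreasing. The price of risk aversion can grow linearly with the number of nodes at a single level \citep{lianeas2016}, yet it averages at most $1+\kappa$ over $(0,D_1]$.

\subsection{Cases with Asymmetric Travel Time Functions}

The symmetry assumption in Theorem~\ref{thm:main} cannot be removed, even for linear and strongly monotone travel times with common errors.

\begin{example}
One OD pair has base demand $\sqrt\kappa$ and two parallel arcs, 1 and 2. Another has base demand $1$ and a single arc, 3. Let
\[
t_1=\frac{v_1+v_2}{\kappa},\qquad t_2=\frac{v_1+v_2}{\kappa}+v_2,\qquad t_3=v_2+v_3 .
\]
The form $\vec t(\vec v)^\top\vec v=(v_1+v_2)^2/\kappa+v_2^2+v_2v_3+v_3^2$ is positive definite, so $\vec t$ is strongly monotone. The unique PRUE has $v_2=0$ and $C^0(D)=2D^2$. Take $\lambda_2=1/K$ and $\lambda_1=\lambda_3=1$. The flow with $v_1=0$ has $t_2=Kt_1$, so it is a UE-PE. Its total time is $(2+\sqrt\kappa+\kappa)D^2$. The ratio is $1+(\sqrt\kappa+\kappa)/2$ at every level, which exceeds $(1+\kappa)^2$ for $\kappa\le0.09$.
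\end{example}

\section{Bounding the Sustained Price of Satisficing}\label{sec:sat}

For $\alpha\in(0,1)$, define
\[
\gamma=\frac{\alpha}{1-\alpha},\qquad\omega=n(1-\alpha),\qquad\eta=\frac{n\alpha}{1+\omega},\qquad h(\xi)=\alpha\xi+(1-\alpha)\xi^{-\gamma}.
\]
The function $h$ is strictly convex on $(0,\infty)$, with minimum $h(1)=1$. Let $\zeta$ be the unique solution of $h(\zeta)=K$ with $\zeta\ge1$. Showing the dependence on $\alpha$, we define
\[
\Psi(\kappa,n)=(1+\kappa)\sup_{0<\alpha<1}\zeta(\alpha)^{\eta(\alpha)} .
\]
The following properties are proved in the appendix.

\begin{lemma}\label{lem:psi}
We have $\Psi(\kappa,n)\ge K^{n+1}$, with equality if and only if $K^{n+1}\ge\mathrm e$. As $\kappa\to0$,
\[
\Psi(\kappa,n)=1+n\sqrt{\frac{\kappa}{2n+2}}+O_n(\kappa).
\]
\end{lemma}

\subsection{A Ring Network with a Fixed Search Order}

In the next construction, drivers decide how long to stay on a congested ring road. The best exit comes earlier as demand grows. A driver who prefers late exits lags behind the best one at every level. Since the path time is flat near its minimum, the threshold $\kappa$ permits a lag of order $\sqrt\kappa$.

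\begin{lemma}\label{lem:ring}
For all $\alpha\in(0,1)$, $R>1$ and $\varepsilon>0$, there are an instance in $\Osep$ and a search order with the following property. At every $D\in[1,R]$, some $\kappa$-MSatUE that follows this order has total time at least $(K\zeta^\eta-\varepsilon)\,C^0(D)$.
\end{lemma}
\begin{proof}
Take a directed ring on $N+1$ nodes, with travel time $\frac1N(v/N)^n$ on each arc. Each ring node $i$ sends unit base demand to its own new destination $d_i$. For $j=1,\dots,N$, there is an exit arc from ring node $i+j$ to $d_i$ with constant time $(j/N)^{-\gamma}/\gamma$. The paths of each OD pair are thus indexed by $x=j/N\in X_N=\{1/N,\dots,1\}$. Drivers examine them in decreasing order of $x$.

Suppose that all pairs split their demand according to one distribution on $X_N$ with mean $\bar x$. Each ring arc then carries $ND\bar x$, and path $x$ takes time
\[
c(x,\tau)=x\tau+x^{-\gamma}/\gamma,\qquad\text{where }\tau=(D\bar x)^n .
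\]
Let $\mu_N(\tau)=\min_{x\in X_N}c(x,\tau)$. Let $J(\bar x)$ be the set of $x\in X_N$ such that
\begin{equation}\label{eq:order}
c(x,\tau)\le K\mu_N(\tau),\qquad\text{and}\qquad c(x',\tau)\ge K\mu_N(\tau)\ \text{ for all }x'\in X_N\text{ with }x'>x .
\end{equation}
This set contains the largest acceptable $x$, and $J$ has a closed graph. Kakutani's theorem gives $\bar x\in[1/N,1]$ in the convex hull of $J(\bar x)$. A distribution on $J(\bar x)$ with mean $\bar x$ defines a $\kappa$-MSatUE that follows the search order. Fix one such flow for each $N$ and $D$.

Fix $D_*>\zeta^{1/\omega}$. Consider any sequence with $N\to\infty$ and levels $D_N\in[D_*,RD_*]$, with corresponding $\bar x_N$ and $\tau_N$. Passing to a subsequence, assume that $D_N\to D$ and $\bar x_N\to\bar x$, so that $\tau_N\to\tau=(D\bar x)^n$. A used path takes time at most $Kc(1,\tau_N)$, which is bounded. The used values of $x$ therefore stay away from zero. Hence $\tau>0$ and $\mu_N(\tau_N)\to\mu=\min_{0<x\le1}c(x,\tau)$.

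By \eqref{eq:order}, any limit point $x$ of used paths satisfies $c(x,\tau)\le K\mu$, and $c(x',\tau)\ge K\mu$ for $x<x'\le1$. Since $c(\cdot,\tau)$ is strictly convex, $x$ must be the largest point of $(0,1]$ with $c(x,\tau)\le K\mu$. All used paths converge to this one point, so it equals $\bar x$. The identity
\[
c(\xi\tau^{\alpha-1},\tau)=\tau^\alpha h(\xi)/\alpha
\]
shows that this point is $\min\{1,\zeta\tau^{\alpha-1}\}$. Indeed, if $\tau\ge1$, then $\mu=\tau^\alpha/\alpha$; and if $\tau<1$, then $c(\cdot,\tau)$ decreases on $(0,1]$.

If $\bar x=1$, then $\tau=D^n$ and $\zeta D^{-\omega}\ge1$, contrary to the choice of $D_*$. So $\bar x=\zeta\tau^{\alpha-1}$. With $\tau=(D\bar x)^n$, this gives $\tau^\alpha=(\zeta D)^\eta$. The times of all used paths therefore converge to $K(\zeta D)^\eta/\alpha$.

The same argument with $K$ and $\zeta$ replaced by $1$ produces PRUE flows whose path times converge to $D^\eta/\alpha$. The ratio of the total times thus tends to $K\zeta^\eta$. As the sequence was arbitrary, the convergence is uniform on $[D_*,RD_*]$. Take $N$ large and multiply the base demands by $D_*$.
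\end{proof}

\subsection{Increased and Decreased Travel Demands}

For the matching upper bound, we compare a satisficing flow with the PRUE at one higher and one lower level. For $0<r\le1$, let
\[
\theta_r=\frac{n}{n+1-r^n}\in(0,1].
\]

\begin{lemma}\label{lem:two}
For an instance in $\Osym$, let $\vec v$ be the arc flow of a $\kappa$-MSatUE at level $D$. Then, for $0<r\le1\le s$,
\[
\Big(\frac sK-\theta_r\Big)Z(\vec v)\le U(sD)-\frac{\theta_r}{r}\,U(rD).
\]
\end{lemma}
\begin{proof}
Let $\hat{\vec v}$ be a PRUE arc flow at level $sD$. With $\mu_w$ evaluated at $\vec v$, we have $\vec t(\vec v)^\top\hat{\vec v}\ge sD\sum_wQ_w\mu_w\ge sZ(\vec v)/K$. By convexity and \eqref{eq:parts},
\[
U(sD)\ge\Phi(\vec v)+\vec t(\vec v)^\top(\hat{\vec v}-\vec v)\ge\frac sKZ(\vec v)-\sum_{m=0}^nm\,\Phi_m(\vec v).
\]
Also $U(rD)\le\Phi(r\vec v)=\sum_mr^{m+1}\Phi_m(\vec v)$. It remains to check that $m+\theta_rr^m\le\theta_r(m+1)$ for $0\le m\le n$. The left side is convex in $m$, the right side is linear, and they agree at $m=0$ and $m=n$.
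\end{proof}

\subsection{The Exact Sustained Price}

\begin{theorem}\label{thm:sat}
The sustained price of satisficing equals $\Psi(\kappa,n)$ over both $\Osym$ and $\Osep$. The value is the same if the supremum is also taken over search orders that do not depend on the demand level, and only flows that follow the order are counted.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:ring} gives all the lower bounds. Let $\rho>0$ be smaller than the sustained price over $\Osym$. We show that $\rho\le\Psi(\kappa,n)$ by reducing to the case in which $U$ is a power function.

\emph{Step 1: a cone of value functions.} For each $R>1$, there is an instance with $\PoSat_\kappa(D)\ge\rho$ on $[1/R,R]$. After scaling $\vec t$, we may assume $U(1)=1$. By \eqref{eq:parts}, the function $Y=U$ satisfies
\begin{equation}\label{eq:growth}
sY(D)\le Y(sD)\le s^{n+1}Y(D)\qquad\text{for all }D>0,\ s\ge1 .
\end{equation}
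Call $(r,s)$ \emph{admissible} if $0<r\le1\le s$ and $s/K>\theta_r$. Convexity gives $C^0(D)\ge(U(D)-U(bD))/(1-b)$ for $0<b<1$. By Lemma~\ref{lem:two}, $Y=U$ therefore satisfies
\begin{equation}\label{eq:cone}
\rho\Big(\frac sK-\theta_r\Big)\frac{Y(D)-Y(bD)}{1-b}\le Y(sD)-\frac{\theta_r}{r}\,Y(rD)
\end{equation}
for all admissible $(r,s)$, all $b\in(0,1)$, and all $D\in[1/R,R]$.

Let $\Yc$ be the set of continuous functions $Y\ge0$ on $(0,\infty)$ that satisfy \eqref{eq:growth} and all the inequalities \eqref{eq:cone} for every $D>0$. These conditions are linear in $Y$. So $\Yc$ is a convex cone, it is closed under locally uniform convergence, and it is invariant under the dilations $Y(\cdot)\mapsto Y(x\,\cdot)$.

For a function with $Y(1)=1$, condition \eqref{eq:growth} makes $\ln Y$ an $(n+1)$-Lipschitz function of $\ln D$. By the Arzel\`a--Ascoli theorem, the value functions above have a locally uniform limit along some sequence $R\to\infty$. This limit lies in $\Yc_1=\{Y\in\Yc:Y(1)=1\}$. Thus $\Yc_1$ is nonempty and convex, and it is compact by the same theorem.

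\emph{Step 2: the cone contains a power function.} The map $Y(\cdot)\mapsto Y(2\,\cdot)/Y(2)$ is continuous from $\Yc_1$ to itself. By the Schauder--Tychonoff theorem, it has a fixed point $Y$. Then $Y(2D)=2^qY(D)$ for all $D$, where $q\in[1,n+1]$ by \eqref{eq:growth}. The function
\[
D\longmapsto\int_1^2Y(xD)\,x^{-q-1}\dd x=D^q\int_D^{2D}Y(x)\,x^{-q-1}\dd x
\]
belongs to $\Yc$, being a positive mixture of dilations of $Y$. The last integral is positive and has zero derivative in $D$. Hence $D^q\in\Yc$. Substituting this function in \eqref{eq:cone} and letting $b\to1$, we obtain
\begin{equation}\label{eq:power}
\rho\,q\Big(\frac sK-\theta_r\Big)\le s^q-\theta_rr^{q-1}\qquad\text{for all admissible }(r,s).
\end{equation}

\emph{Step 3: the choice of $r$ and $s$.} If $q=1$, take $r=1$ and let $s\to\infty$ to get $\rho\le K$. If $q=n+1$, take $s=K$ and let $r\to0$ to get $\rho\le K^{n+1}$. In both cases $\rho\le\Psi(\kappa,n)$ by Lemma~\ref{lem:psi}.

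Otherwise choose $\alpha\in(0,1)$ with $\eta=q-1$, so that $q=(n+1)/(1+\omega)$. Take $s=\zeta$ and $r=\zeta^{-1/\omega}$. Then $r^n=\zeta^{-\gamma-1}$ and $r^\eta=\zeta^{\eta-\gamma}$. From $K=h(\zeta)$, we compute
\[
(1+\omega)(qK-\zeta^{-\gamma})=(n+1)\alpha\zeta-\alpha\zeta^{-\gamma}=\frac{n\alpha\zeta}{\theta_r},
\]
that is, $\theta_r(qK-\zeta^{-\gamma})=(q-1)\zeta$. Consequently,
\[
s^q-\theta_rr^{q-1}=\zeta^\eta(\zeta-\theta_r\zeta^{-\gamma})=K\zeta^\eta\cdot q\Big(\frac sK-\theta_r\Big).
\]
The left side is positive, because $s>1$ and $\theta_r,r\le1$. So $(r,s)$ is admissible, and \eqref{eq:power} gives $\rho\le K\zeta^\eta\le\Psi(\kappa,n)$.
\end{proof}

Lemmas~\ref{lem:psi} and~\ref{lem:ring} also show that, when $K^{n+1}<\mathrm e$, the average of $\PoSat_\kappa$ over $(0,R]$ can exceed $K^{n+1}$. Theorem~\ref{thm:main} therefore does not extend to satisficing drivers, even with a fixed search order. Moreover, fixed perception errors with bound $\kappa'$ can match the sustained price $\Psi(\kappa,n)$ in $\Osym$ only if $(1+\kappa')^{n+1}\ge\Psi(\kappa,n)$. For fixed $n$ and small $\kappa$, this requires $\kappa'$ to be at least of order $\sqrt\kappa$.

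\section{Numerical Bounds}\label{sec:numerical}

Table~\ref{tab:values} evaluates the three sustained prices for separable travel times with $n=4$, the degree of the BPR function. The last column uses only $\alpha=5/6$, for which $\eta=2$ and $5\zeta+\zeta^{-5}=6K$. Its entries are therefore lower bounds on $\Psi(\kappa,4)$, and they are rounded down.

\begin{table}[ht]
\centering
\caption{Sustained prices for separable quartic travel times}
\label{tab:values}
\begin{tabular}{lccc}
\toprule
$\kappa$ & Common errors, $1+\kappa$ & Any fixed errors, $(1+\kappa)^5$ & Satisficing, $\Psi(\kappa,4)$\\
\midrule
0.001 & 1.001 & 1.005 & $\ge1.042$\\
0.01  & 1.010 & 1.051 & $\ge1.152$\\
0.05  & 1.050 & 1.276 & $\ge1.429$\\
0.1   & 1.100 & 1.611 & $\ge1.735$\\
\bottomrule
\end{tabular}
\end{table}

With $\kappa=1\%$, the worst lasting loss is $1\%$ for common errors, about $5\%$ for arbitrary fixed errors, and more than $15\%$ for satisficing. The last two prices coincide once $\kappa\ge\mathrm e^{1/5}-1\approx0.221$.

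\section{Concluding Remarks}\label{sec:conclusion}

Misperception and satisficing have the same worst case at one demand level, but not over a range of levels. For monotone, symmetric polynomial travel times with nonnegative coefficients, the sustained price of fixed perception errors is exactly $(1+\kappa)^{n+1}$, and that of satisficing is exactly $\Psi(\kappa,n)$. A perception model with error bound $\kappa$ can thus reproduce a satisficing flow at one demand and still be unable to reproduce the losses of the same drivers over a range of demands.

The results have limits. All demands move in proportion, and an equilibrium is reached at each level. Theorem~\ref{thm:main} bounds an average, and Example~\ref{ex:triangle} shows that individual levels can be worse. The networks in Lemma~\ref{lem:ring} have many OD pairs, and their size depends on the range of demand.

Two questions remain open here. One is the worst average of $\PoSat_\kappa$ over $(0,D_1]$, for which we have shown that $\Psi(\kappa,n)$ is a lower bound. The other is a bound on the average price of misperception in terms of the degree of asymmetry of the Jacobian.

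\appendix
\section{Proof of Lemma~\ref{lem:psi}}

\begin{proof}
Since $h(K)<K<h(K/\alpha)$, we have $K<\zeta<K/\alpha$.

Let $\alpha=1-\varepsilon$ with $\varepsilon\to0$. Then $\zeta^{-\gamma}\le K^{-\gamma}\to0$, so $\alpha\zeta=K+o(\varepsilon)$ and $\ln\zeta=\ln K+\varepsilon+o(\varepsilon)$. Also $\eta=n-n(n+1)\varepsilon+o(\varepsilon)$. Hence
\[
\eta\ln\zeta=n\ln K+n\varepsilon\big(1-(n+1)\ln K\big)+o(\varepsilon).
\]
This shows that $\Psi\ge K^{n+1}$, with strict inequality if $(n+1)\ln K<1$. Suppose instead that $(n+1)\ln K\ge1$. Then, for every $\alpha$,
\[
\alpha\ln\zeta\le\alpha\ln K+\alpha\ln\frac1\alpha\le\alpha\ln K+1-\alpha\le\big(\alpha+(n+1)(1-\alpha)\big)\ln K=(1+\omega)\ln K .
\]
So $\eta\ln\zeta\le n\ln K$, and $\Psi=K^{n+1}$.

For the expansion, let $x=\ln\zeta>0$. We use the inequalities $\mathrm e^y\ge1+y+y^2/2$ and $\mathrm e^{-y}\ge1-y+y^2/(2+y)$ for $y\ge0$; the second is equivalent to $\tanh(y/2)\le y/2$. Since $(1-\alpha)\gamma=\alpha$ and $\alpha+(1-\alpha)\gamma^2=\gamma$, the equation $h(\mathrm e^x)=1+\kappa$ gives
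\[
\kappa\ge\frac{\alpha x^2}{2}+\frac{(1-\alpha)\gamma^2x^2}{2+\gamma x}\ge\frac{\gamma x^2}{2+\gamma x}.
\]
Therefore $x\le\sqrt{2\kappa/\gamma}+\kappa$. Moreover, $\eta\le n$, and the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\frac{\eta}{\sqrt\gamma}=\frac{n\sqrt{\alpha(1-\alpha)}}{\alpha+(n+1)(1-\alpha)}\le\frac{n}{2\sqrt{n+1}} .
\end{equation}
It follows that $\ln\Psi\le n\sqrt{\kappa/(2n+2)}+(n+1)\kappa$.

Equality holds in \eqref{eq:amgm} at $\alpha=(n+1)/(n+2)$. For this fixed $\alpha$, Taylor expansion gives $\kappa=\gamma x^2/2+O_n(x^3)$, so $x=\sqrt{2\kappa/\gamma}+O_n(\kappa)$. Thus $\ln\Psi\ge n\sqrt{\kappa/(2n+2)}-O_n(\kappa)$. Exponentiating the two bounds completes the proof.
\end{proof}

\end{document}
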